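\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}[theorem]{Open Question}

\def\A{\mathcal{A}} \def\C{\mathcal{C}} \def\D{\mathcal{D}} \def\E{\mathcal{E}}
\def\H{\mathcal{H}} \def\N{\mathcal{N}} \def\Q{\mathcal{Q}}
\def\X{\mathcal{X}} \def\Y{\mathcal{Y}} \def\eps{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\dis}{\mathbin{\triangle}}

\title{Strictly Relatively Smart:\\ Instance-Optimal Learning Without Additive Error}
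\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{relatively smart} learner, as defined by Dughmi and Pour, competes on every marginal distribution with the best error guarantee that can be certified from unlabeled data. Known results match an $m$-sample certificate only up to an additive error $\eta$, using $O(m^2/\eta)$ samples, and it was left open whether $\eta$ can be zero. We show that it can, with no increase in the exponent. For every binary class and every marginal, empirical risk minimization on $256m^2$ samples has at most $120$ times the best certifiable $m$-sample error, however small that error is. The proof shows that a certificate forces all disagreements between nearby hypotheses into a few containers of small measure.

The same structure yields a single certifier that competes with all others, in both the realizable and the agnostic setting, and a semi-supervised learner that is within a factor $1+\gamma$ of every certificate using $6m$ labels. Without additive error, the cost of relative smartness depends on the label space: the optimal sample blowup is quadratic for binary classification, cubic for multiclass classification, and infinite for regression.
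\end{abstract}

\section{Introduction}
The difficulty of learning a hypothesis class depends heavily on the distribution of the unlabeled data, known as the \emph{marginal}. A class that cannot be learned in the worst case may admit very fast rates on the marginal at hand. One would like a single learner whose error, on each marginal, is within a constant factor of what a learner designed for that marginal can guarantee. This paper shows that empirical risk minimization (ERM) is such a learner, provided the competing guarantee can be checked from unlabeled data and ERM is given quadratically more samples.

\subsection*{Smart and Relatively Smart Learning}
Benedek and Itai \cite{BI91} studied learners that are told the marginal. Darnst\"adt and Simon \cite{DS11} asked for \emph{smart} learners, which do about as well without being told. Such learners do not exist in general \cite{DKRZ94,DSS13}. Dughmi and Pour \cite{DP26a} traced the failure to guarantees that cannot be verified, and weakened the benchmark accordingly. A competing learner must come with a \emph{certifier}: a statistic of the unlabeled sample whose expectation bounds the learner's error under every marginal. Write $\cert(\D,m)$ for the least error certifiable on the marginal $\D$ with $m$ samples. A learner is \emph{relatively smart} if, for some constant $\alpha$ and some function $\sigma$, its error with $\sigma(m,\eta)$ samples is at most $\alpha\cdot\cert(\D,m)+\eta$ for all $\D$, $m$ and $\eta>0$.

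They proved that the one-inclusion graph (OIG) learner of \cite{HLW94} is relatively smart with $\sigma=O(m^2/\eta)$, and that no learner achieves an exponent below $2$. Their sequel \cite{DP26b} proves that ERM is relatively smart with $\alpha=128$ and $\sigma=\lceil 256(m+1)^2/\eta\rceil$. It also shows that a semi-supervised learner can confine the blowup to unlabeled data.

\subsection*{From Additive to Multiplicative Guarantees}
The additive term matters most on easy marginals, which are the reason for studying instance optimality. With $M$ samples the known bounds read $O(\cert(\D,m)+m^2/M)$. They never fall below $1/M$, and the number of samples they need to come within a constant factor of $\cert(\D,m)$ is not bounded by any function of $m$. For a class of finite VC dimension, the additive definition is met by every PAC learner, whatever the benchmark.

Dughmi and Pour asked whether relatively smart learning is possible with $\eta=0$ \cite[footnote after Definition 2.5]{DP26a}. We call this \emph{strictly} relatively smart learning. Their proofs replace $\D$ by the uniform distribution on a sample of size $M$. A certifier can detect this replacement with probability about $m^2/M$, which is the source of the additive term.

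\subsection*{Our Results}
Our main result (Theorem~\ref{thm:erm}) answers the question. For every binary class, every marginal $\D$ and every $m$,
\[
\eps_{\mathsf{ERM}}(\D,256m^2)\ \le\ 120\cdot\cert(\D,m).
\]
This implies the ERM theorem of \cite{DP26b} for all $\eta$ at once, and the exponent is optimal by the lower bound of \cite{DP26a}. For example, a certifiable rate $m^{-a}$ gives ERM the rate $M^{-a/2}$, where earlier results give $M^{-a/(a+2)}$.

We next show that certification itself can be done instance-optimally. One explicit statistic of $O(m^2\log m)$ unlabeled points certifies the error of ERM and is within a constant factor of every $m$-sample certificate for every learner (Theorem~\ref{thm:universal}). In the agnostic setting, empirical Rademacher complexity has the same property (Theorem~\ref{thm:agnostic}). With $O(m^4/\gamma^2)$ unlabeled points, $6m$ labels suffice for error $(1+\gamma)\cert(\D,m)$ (Theorem~\ref{thm:semi}). We do not know whether the logarithm or the fourth power is needed.

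The additive guarantee holds with quadratic blowup for every bounded loss, but the strict guarantee does not. For multiclass classification with unrestricted label sets, the optimal blowup is $\Theta(m^3)$ (Theorems~\ref{thm:multiupper} and~\ref{thm:multilower}). For regression no finite blowup suffices (Theorem~\ref{thm:regression}).

Finally, the main theorem uses the certifier's validity only near $\D$. It therefore applies to every family of marginals, as long as certifiers must tolerate some fixed amount of misspecification (Corollary~\ref{cor:family}).

\subsection*{Connections to Testable Learning and Containers}
Certifiers are real-valued relatives of the testers of Rubinfeld and Vasilyan \cite{RV23}. Gollakota, Klivans and Kothari \cite{GKK23} showed that Rademacher complexity determines the sample complexity of testable agnostic learning up to a quadratic gap; see \cite{BDF26} for an analogue in distribution testing. A tester may fail with constant probability, so the birthday argument suffices there. A certifier pays for its failures in expectation. Theorem~\ref{thm:agnostic} is the corresponding characterization in this model.

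Our main tool, Lemma~\ref{lem:container}, borrows fingerprints and containers from extremal combinatorics \cite{BMS15,ST15}. Containers were used in learning theory in \cite{BKMS21}. We construct ours from a one-sided, measure-weighted variant of Littlestone's dimension \cite{Lit88}, whose adversary is smoothed in the sense of \cite{HRS21}. The union bound over fingerprints follows the sample compression argument of \cite{LW86}. The new step is to show that a certificate bounds this dimension.

\subsection*{Roadmap}
Section~\ref{sec:defs} gives definitions and four basic lemmas. Section~\ref{sec:erm} proves the container lemma and the main theorem. Sections~\ref{sec:universal} and~\ref{sec:semi} treat universal certifiers and semi-supervised learning. Section~\ref{sec:labels} covers larger label spaces, and Section~\ref{sec:family} covers distribution families.

\subsection*{Basic Notation}
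We write $\D[E]$ for the probability of $E$, $\D_{|E}$ for the conditional distribution, $\delta_x$ for the point mass at $x$, and $\D_S$ for the uniform distribution on a finite sequence $S$. Inequalities between measures are pointwise, and $\dtv$ is total variation distance. For predictors $f,g$ we write $f\dis g=\{x:f(x)\ne g(x)\}$ and call $\D[f\dis g]$ their \emph{distance}. For a sequence $(x_1,\dots,x_M)$ and $I\subseteq[M]$, we write $x_I=\{x_i:i\in I\}$. All constants hidden by $O(\cdot)$ are absolute.

\section{Strictly Relatively Smart Learning}\label{sec:defs}
Let $\H\subseteq\Y^\X$ be a nonempty hypothesis class with $K=|\Y|\ge2$ labels. We take $\X$ and $\Y$ to be countable, to avoid questions of measurability. Learners may be randomized and improper. For a learner $\A$ and a marginal $\D$ on $\X$, let
\[
\eps_\A(\D,m)=\sup_{h\in\H}\ \EE_{T\sim\D^m}\,\D[\A(T_h)\dis h],
\]
where $T_h$ is $T$ labeled by $h$. In this realizable setting, ERM is any learner that returns a member of $\H$ consistent with its sample.

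\begin{definition}[Sound certifier \cite{DP26a}]
A function $\C:\X^m\to[0,1]$ is a \emph{sound certifier} for $\A$ if
\[
\Phi(\Q):=\EE_{T\sim\Q^m}\,\C(T)\ \ge\ \eps_\A(\Q,m)\qquad\text{for every marginal }\Q.
\]
We let $\cert(\D,m)$ be the infimum of $\Phi(\D)$ over all such pairs $(\A,\C)$.
\end{definition}

\begin{definition}
A learner $\A$ is \emph{strictly relatively $(\alpha,\sigma)$-smart} if $\eps_\A(\D,\sigma(m))\le\alpha\cdot\cert(\D,m)$ for all $\D$ and $m$.
\end{definition}

A certifier for one sample size extends to the others by outputting $1$. Hence $\cert$ is the pointwise infimum of the certifiable error rates of \cite{DP26a}, and our definition is theirs with $\eta=0$.

\paragraph{Standing setup.} In every upper bound we fix $\D$, $m$, a number $\eps>\cert(\D,m)$, and a sound pair $(\A,\C)$ with $\Phi(\D)\le\eps$. We prove the bound in terms of $\eps$, and then let $\eps$ decrease to $\cert(\D,m)$.

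The lemmas of this section are proved in Appendix~\ref{app:basic}. The first two are standard; the packing bound is due to \cite{BI91}.

\begin{lemma}\label{lem:two}
If $h,h'\in\H$ and $s=\Q[h\dis h']$, then $\Phi(\Q)\ge\frac s2(1-s)^m$. In particular, if $s=\D[h\dis h']>4\eps$, then $(1-s)^m\le2\eps/s$ and $s>\frac1{2m}$.
\end{lemma}

\begin{lemma}\label{lem:net}
If $K<\infty$, there is a \emph{net} $\N\subseteq\H$ with $|\N|\le2K^m$ whose pairwise distances exceed $4\eps$, such that every $h\in\H$ is within distance $4\eps$ of a member of $\N$.
\end{lemma}

The third says that an unbiased perturbation affects a certifier only to second order.

\begin{lemma}\label{lem:smooth}
Let $\Q'$ be a random marginal with $\EE\Q'=\Q$ and $\dtv(\Q,\Q')\le t$ always. Then $\EE\,\Phi(\Q')\le\Phi(\Q)+m^2t^2$.
\end{lemma}

We also need transductive learning. Fix a known sequence $S\in\X^M$. A rule receives the labels at $n<M$ distinct random positions, in random order, and predicts the label at a further random position. Let $\tau_n(S)$ be the least error probability that a randomized rule can guarantee against all $h\in\H$.\footnote{An optimal rule exists even for infinite $\Y$. Rules that may abstain, at the cost of an error, form a compact set in the product topology, and the error against each $h$ depends continuously on finitely many coordinates.} It is nonincreasing in $n$. The \emph{leave-most-out learner} of \cite{DP26b} pools $n$ labeled points, $M-n-1$ unlabeled points and the test point, shuffles them, and applies an optimal rule. By exchangeability its error is at most $\EE_{S\sim\D^M}\tau_n(S)$. For $n=M-1$ this is the OIG learner. To bound $\tau_n(S)$ we may exhibit a rule that depends on $\D$ and $\A$, since the optimal rule is at least as good. The birthday argument of \cite{DP26a,DP26b} gives the following.

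\begin{lemma}\label{lem:birthday}
For $M>m$ we have $\EE_{S\sim\D^M}\tau_m(S)\le\eps+2m^2/M$. The same holds for any loss with values in $[0,1]$.
\end{lemma}

\section{Distribution-Free Setting: ERM}\label{sec:erm}
Let $\Lambda(S)=\sup\{\D[h\dis h']:h,h'\in\H\text{ agree on }S\}$. This bounds the error of ERM on the sample $S$, for every target and every way of breaking ties.

\begin{theorem}\label{thm:erm}
Let $\H$ have $K<\infty$ labels. For every marginal $\D$, every $m$, and every $M\ge256m^2\log_2K$,
\[
\EE_{S\sim\D^M}\,\Lambda(S)\le120\cdot\cert(\D,m).
\]
In particular, ERM is strictly relatively $(120,256m^2)$-smart for every binary class.
\end{theorem}

By \cite[Theorem 4.1]{DP26a}, there is a binary class for which no learner is relatively smart with blowup $O(m^{2-\beta})$, for any $\beta>0$, even with additive error. So the exponent cannot be improved.

Here is the idea of the proof. We move only $\Theta(\eps)$ of the mass of $\D$, onto $k$ points chosen one at a time. Each point is drawn from a set of mass $\Omega(\eps)$ that we may choose adaptively, and its new weight is withdrawn from that set. The marginal then evolves as a martingale with steps of size $\Theta(\eps/k)$. By Lemma~\ref{lem:smooth} the certificate rises by only $O(m^2\eps^2/k)$, which is small compared to $\eps$ once $k\gg m^2\eps$. If we could steer all $k$ points into the disagreement set of two nearby hypotheses, the learner would err on a constant fraction of the moved mass, contradicting soundness. So every steering strategy fails, and this has the following combinatorial consequence.

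\begin{lemma}[Containers]\label{lem:container}
Suppose that $K<\infty$ or $\eps\le\frac1{32m}$, and let
\[
\E=\{h\dis h':h,h'\in\H,\ \D[h\dis h']\le4\eps\}.
\]
There are an integer $v\ge0$ and a \emph{container} $R(J)\subseteq\X$ for each finite $J\subseteq\X$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\D[R(J)]\le24\eps$ for every $J$.
\item If a finite set $F$ lies in a member of $\E$, then $F\subseteq R(J)$ for some \emph{fingerprint} $J\subseteq F$ with $|J|\le v$.
\item $v\le375m^2\eps\log_2K$. If $\eps\le\frac1{32m}$, then $v\le72m^2\eps$ regardless of $K$.
\end{enumerate}
\end{lemma}

Now suppose that two distant hypotheses agree on the sample. Their nearest net points $g,g'$ are also distant, yet every sample point in $g\dis g'$ must fall into one of two small containers. This is unlikely enough to survive a union bound over the net and the fingerprints. The fingerprints are chosen only among sample points inside $g\dis g'$, which is why no logarithmic factor appears.

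\subsection{Formal Proof of Lemma~\ref{lem:container}}
Put $u=12\eps$ and $p=2u$.

\paragraph{Depth and containers.} A finite set $J$ has depth at least $0$ if it lies in a member of $\E$. It has depth at least $j+1$ if
\[
\D\big[\{x: J\cup\{x\}\text{ has depth at least }j\}\big]\ge p.
\]
By induction, depth at least $j+1$ implies depth at least $j$. So $\depth(J)\in\{-1,0,1,\dots,\infty\}$ is well defined, with $-1$ for sets that lie in no member of $\E$. Let $v=\depth(\emptyset)\ge0$. We show below that $v$ satisfies (iii), and in particular is finite.

If $0\le\depth(J)<\infty$, define
\[
R(J)=\{x:\depth(J\cup\{x\})\ge\depth(J)\},
\]
and otherwise let $R(J)=\emptyset$. Then $\D[R(J)]<p$, since $J$ would otherwise have larger depth. This gives (i). For (ii), start from $J=\emptyset$ and add a point of $F\setminus R(J)$ as long as one exists. Each step lowers the depth, which stays nonnegative because $J\subseteq F$. So the process stops within $v$ steps.

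\paragraph{Planting points.} To prove (iii), let $k$ be any integer with $1\le k\le v$. In particular $p\le1$. Draw $\mathbf x=(x_1,\dots,x_k)$ sequentially, with $x_j\sim\Q_j$, where $\Q_j$ is $\D$ conditioned on
\[
\{x:\depth(\{x_1,\dots,x_{j-1},x\})\ge k-j\}.
\]
By induction this set has mass at least $p$, so $\Q_j\le\D/p$. The final set of points has depth at least $0$. Hence there are $h,h'\in\H$, depending on $\mathbf x$, such that $E=h\dis h'$ contains every $x_j$ and has $\D[E]\le4\eps$.

Define
\[
\D_j=\D+\frac uk\sum_{i\le j}(\delta_{x_i}-\Q_i),\qquad \D'=\D_k.
\]
Since $\frac uk\sum_{i\le k}\Q_i\le\D/2$, each $\D_j$ is a probability distribution, and
\begin{equation}\label{eq:sandwich}
\tfrac12\D+u\D_{\mathbf x}\ \le\ \D'\ \le\ \D+u\D_{\mathbf x}.
\end{equation}
Given the past, $\D_j$ has mean $\D_{j-1}$ and is within total variation distance $u/k$ of it. Applying Lemma~\ref{lem:smooth} $k$ times gives
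\begin{equation}\label{eq:drift}
\EE\,\Phi(\D')\le\eps+m^2u^2/k.
\end{equation}

\paragraph{The case $\eps\le\frac1{32m}$.} By \eqref{eq:sandwich}, $u\le\D'[E]\le16\eps\le\frac1{2m}$. Lemma~\ref{lem:two} gives $\Phi(\D')\ge u/4=3\eps$ for every outcome $\mathbf x$. With \eqref{eq:drift} this yields $2\eps\le144m^2\eps^2/k$, that is, $k\le72m^2\eps$.

\paragraph{The case $\eps>\frac1{32m}$.} The learner may now be able to distinguish $h$ from $h'$. However, $m$ examples cannot tell it where most of the planted points are. The next lemma, proved in Appendix~\ref{app:info}, makes this precise.

\begin{lemma}\label{lem:info}
Assign to each $T\in\X^m$ a fixed list of $N$ subsets of $\X$. Draw $\mathbf x$ as above and then $T\sim(\D')^m$. Let $G$ be a member of the list of $T$, chosen in any way that may depend on $\mathbf x$. Then
\[
\EE\big[\D_{\mathbf x}[G]-\D[G]/u\big]\le\frac{m+\ln N}{k}.
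\]
\end{lemma}

Let $T\sim(\D')^m$, $f=\A(T_h)$ and $f'=\A(T_{h'})$. Put $G=f\dis f'$ and $W=(f\dis h)\cup(f'\dis h')$. The sets $G$ and $E$ coincide outside $W$. Hence $\D_{\mathbf x}[G]\ge1-\D_{\mathbf x}[W]$ and $\D[G]\le4\eps+\D[W]$. By \eqref{eq:sandwich},
\[
\D_{\mathbf x}[G]-\frac{\D[G]}u\ \ge\ \frac23-\D_{\mathbf x}[W]-\frac{\D[W]}u\ \ge\ \frac23-\frac{2\D'[W]}u.
\]
Soundness at $\D'$ and \eqref{eq:drift} give $\EE\,\D'[W]\le2\eps+2m^2u^2/k$. So the left side has expectation at least $\frac13-48m^2\eps/k$.

Once the internal randomness of $\A$ is fixed, $G$ is determined by $T$ and two label vectors. Lemma~\ref{lem:info} therefore applies with $N=K^{2m}$. Using $m<32m^2\eps$, we get
\[
k\le144m^2\eps+3m(1+2\ln K)\le(240+192\ln K)\,m^2\eps\le375m^2\eps\log_2K.
\]
This proves (iii).\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:erm}}
Let $p=24\eps$ and $L=\log_2K$, and let $\N$ be the net of Lemma~\ref{lem:net}. Say that $S$ \emph{confuses} a pair $\{g,g'\}\subseteq\N$ if $\D[g\dis g']\ge4p$ and there are $h,h'\in\H$, within distance $4\eps$ of $g,g'$ respectively, that agree on $S$. By the triangle inequality,
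\[
\Lambda(S)\le104\eps+\sum_{\{g,g'\}\text{ confused}}\D[g\dis g'].
\]
It therefore suffices to prove
\begin{equation}\label{eq:confused}
\EE\sum_{\{g,g'\}\text{ confused}}\D[g\dis g']\ \le\ 16\eps.
\end{equation}

Fix a pair, let $G=g\dis g'$, and suppose $s=\D[G]\ge4p$. If the pair is confused, each sample point in $G$ lies in $g\dis h$ or in $g'\dis h'$, and both sets belong to $\E$. Partition these points accordingly, and apply Lemma~\ref{lem:container}(ii) to each part. We obtain disjoint $I,I'\subseteq[M]$, each of size at most $v$, such that $x_{I\cup I'}\subseteq G$ and no sample point lies in
\[
G\setminus\big(R(x_I)\cup R(x_{I'})\big).
\]
This set has mass at least $s-2p$, and for fixed $I,I'$ it is independent of the other sample points. Put $\beta=1-s+2p\le1-s/2$. Since $96\eps\le s\le1$, we have $v\le4m^2L$, and so $2v+4m\le M/2$. A union bound gives
\begin{equation}\label{eq:union}
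\PP[\text{confused}]\le\Big(\sum_{j\le v}\binom Mj s^j\Big)^2\beta^{M-2v}
\le 256^v e^{sM/8}\cdot\beta^{4m}e^{-sM/4},
\end{equation}
where we used $\sum_{j\le v}\binom Mjs^j\le16^v(1+s/16)^M$.

We claim that $\beta^{4m}\le4p/s$. This is clear if $\beta\le4p$. Otherwise $2p<1-s$, so $\beta\le\min\{1-s/2,\,2(1-s)\}$. For $s\le3/4$, convexity gives $(1-s/2)^4\le1-s$. For $s>3/4$ we have $4(1-s)^2\le1-s$. In both cases $\beta^{4m}\le(1-s)^m\le2\eps/s$, by Lemma~\ref{lem:two}. This proves the claim.

Next, $v\ln256\le2080m^2\eps L\le9\eps M\le3sM/32$. Substituting into \eqref{eq:union}, and using $s>\frac1{2m}$ from Lemma~\ref{lem:two}, we get
\[
s\cdot\PP[\text{confused}]\le96\eps\,e^{-sM/32}\le96\eps\,e^{-4mL}.
\]
There are at most $2K^{2m}\le8^{mL}$ pairs. The left side of \eqref{eq:confused} is thus at most $96\eps\,(8e^{-4})^{mL}\le16\eps$.\hfill\qed

\section{Distribution-Free Setting: Universal Certifiers}\label{sec:universal}
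Theorem~\ref{thm:erm} says that ERM does well whenever some certificate exists. It does not tell the user of ERM that this has happened, since the certifier may be tailored to the unknown marginal. We now show that one certifier serves all marginals. Split $S\in\X^M$ into its first $\lfloor M/2\rfloor$ points $S_1$ and the remaining points $S_2$, and define
\[
\Delta(S)=\max\{\D_{S_2}[h\dis h']:h,h'\in\H\text{ agree on }S_1\}.
\]
Error bounds of this kind appear in \cite{Kaa05}. Since $\Lambda(S_1)\le\EE[\Delta(S)\mid S_1]$ under every marginal, $\Delta$ is a sound certifier for ERM. Moreover, the transductive rule that runs ERM on its labeled points shows that
\begin{equation}\label{eq:oig}
\EE\,\tau_{M-1}(S)\le\EE\,\tau_{\lfloor M/2\rfloor}(S)\le\EE\,\Delta(S).
\end{equation}
Both observations hold for any label set.

\begin{theorem}\label{thm:universal}
There is an absolute constant $c$ such that, for every binary class, every $\D$ and $m$, and every $M\ge cm^2\ln(4m)$,
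\[
\EE_{S\sim\D^M}\,\Delta(S)=O(\cert(\D,m)).
\]
In particular, OIG is strictly relatively $(O(1),O(m^2\ln(4m)))$-smart.
\end{theorem}

In the agnostic setting, replace $\eps_\A(\D,m)$ by the largest expected excess error of $\A$ relative to $\H$, over all distributions on $\X\times\{0,1\}$ with marginal $\D$. Call the resulting benchmark $\cert^{\mathrm{ag}}(\D,m)$. Let
\[
\Rad(S)=\EE_\xi\sup_{h\in\H}\frac1M\sum_{i=1}^M\xi_ih(x_i)\in[0,\tfrac12],
\]
where the $\xi_i$ are independent uniform signs. By symmetrization, the expected excess error of ERM is at most $2\,\EE\,\Rad(S)$ (see \cite{BM02}). So $2\,\Rad$ is a sound agnostic certifier for ERM.

\begin{theorem}\label{thm:agnostic}
For every binary class, every $\D$ and $m$, and every $M\ge m^2\ln(4m)$,
\[
\EE_{S\sim\D^M}\,\Rad(S)=O(\cert^{\mathrm{ag}}(\D,m)).
\]
In particular, ERM is strictly relatively smart in the agnostic setting.
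\end{theorem}

Both theorems rest on the fact that hypotheses which are close under $\D$ remain close on a sample, uniformly over the class. Let $Z_\eps(S)=\sup_{E\in\E}\D_S[E]$, with $\E$ as in Lemma~\ref{lem:container}.

\begin{lemma}\label{lem:upper}
Suppose that $K=2$ or $\eps\le\frac1{32m}$. If $n\ge m^2\ln(4m)$, then $\EE_{S\sim\D^n}Z_\eps(S)=O(\eps)$.
\end{lemma}
\begin{proof}
We may assume $p=24\eps<1$. By Lemma~\ref{lem:container}(ii), $nZ_\eps(S)$ is at most the number of sample points in $R(x_I)$, for some $I\subseteq[n]$ with $|I|\le v$. Conditioning on the points indexed by $I$ and summing over $I$ gives
\[
\EE\,e^{nZ_\eps}\le\sum_{j\le v}\binom nje^j\,(1+(e-1)p)^n\le p^{-v}(1+ep)^n\,e^{(e-1)pn}.
\]
By Jensen's inequality, $\EE Z_\eps\le5p+v\ln(1/p)/n$. We have $v\le375m^2\eps$, so either $v=0$ or $1/p\le16m^2$. In both cases the bound is $O(\eps)$.
\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:universal}}
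Let $h,h'$ agree on $S_1$, and let $g,g'$ be net points within distance $4\eps$ of them. Either $\D[h\dis h']\le104\eps$, or $S_1$ confuses $\{g,g'\}$. Therefore
\[
\Delta(S)\le2Z_{26\eps}(S_2)+\sum_{\{g,g'\}\text{ confused by }S_1}\D_{S_2}[g\dis g'].
\]
The standing setup remains valid with $26\eps$ in place of $\eps$, so the first term has expectation $O(\eps)$ by Lemma~\ref{lem:upper}. Since $S_2$ is independent of $S_1$, the sum has expectation at most $16\eps$ by \eqref{eq:confused}. The claim about OIG follows from \eqref{eq:oig}.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:agnostic}}
Take an agnostically sound pair $(\A,\C)$ with $\Phi(\D)\le\eps$. It is also sound in the realizable sense, so all earlier lemmas apply. Fix $g_0\in\N$. Replacing each hypothesis by a nearby net point gives
\[
\EE\,\Rad(S)\le\EE Z_\eps(S)+\EE\max_{g\in\N}\frac1M\sum_i\xi_i\big(g(x_i)-g_0(x_i)\big).
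\]
The first term is $O(\eps)$ by Lemma~\ref{lem:upper}, and the second vanishes if $|\N|=1$. Otherwise let $s>\frac1{2m}$ be the diameter of $\N$, and let $t=(2ms)^{-1/2}<1$. Each summand has moment generating function at most $1+s(\cosh t-1)\le e^{st^2}$ at $t$. So the second term is at most
\[
\frac{\ln|\N|}{tM}+st\le4\sqrt{s/m}.
\]

It remains to show that $\sqrt{s/m}=O(\eps)$, which is the usual two-point bound. Take $g,g'\in\N$ at distance $s$, and let $b=(32ms)^{-1/2}\le\frac14$. Let $P_g$ have marginal $\D$, with label $g(x)$ always outside $g\dis g'$, and with probability $\frac12+b$ inside. Define $P_{g'}$ likewise. The excess errors of any predictor under $P_g$ and $P_{g'}$ are nonnegative and sum to at least $2bs$. The relative entropy between $P_g$ and $P_{g'}$ is at most $16sb^2$, so Pinsker's inequality gives $\dtv(P_g^m,P_{g'}^m)\le\frac12$. Hence $2\eps\ge bs=\sqrt{s/(32m)}$.\hfill\qed

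\section{Semi-Supervised Learning}\label{sec:semi}
With unlabeled data, the blowup in labels becomes a constant and the error factor approaches one.

\begin{theorem}\label{thm:semi}
There is an absolute constant $c$ such that the following holds for every binary class, every $\D$ and $m$, and every $\gamma\in(0,1)$. With $6m$ labels and a pool of $M\ge cm^4/\gamma^2$ points, the leave-most-out learner has error at most $(1+\gamma)\cert(\D,m)$. In particular, OIG is strictly relatively $(1+\gamma,O(m^4/\gamma^2))$-smart.
\end{theorem}

Lemma~\ref{lem:birthday} handles all but very small $\eps$. For very small $\eps$ the fingerprints are empty, so there is only one container, and outside it the class is finite. The remaining task is to identify a member of this finite class. Running $\A$ directly is not enough, because the target may be chosen after the pool, and a single point of the pool may then mislead $\A$. We replace $\A$ by a rule that extra data cannot hurt.

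\begin{open}
Do $O(m)$ labels and $O(m^2)$ unlabeled points suffice for error $O(\cert(\D,m))$? Can the logarithm be removed from Theorems~\ref{thm:universal} and~\ref{thm:agnostic}?
\end{open}

\subsection{Formal Proof of Theorem~\ref{thm:semi}}
We show that $\EE\,\tau_{6m}(S)\le\eps\,(1+O(m^2/\sqrt M))$. For $\eps\ge M^{-1/2}$ this follows from Lemma~\ref{lem:birthday}. So assume $\eps<M^{-1/2}$. For large $c$ this gives $\eps<1/(72m^2)$, and hence $v=0$ in Lemma~\ref{lem:container}.

\paragraph{The exceptional set.} Let $B=\bigcup_{E\in\E}E$ and $b=\D[B]$. Since $B\subseteq R(\emptyset)$, we have $b\le24\eps$. Every hypothesis agrees outside $B$ with its nearest net point. If $b>0$, draw $x\sim\D_{|B}$ and let $\D'=\D+b(\delta_x-\D_{|B})$. Some $E\in\E$ contains $x$, and it has $\D'[E]=b$. Lemmas~\ref{lem:two} and~\ref{lem:smooth} give $\frac b2(1-mb)\le\eps+m^2b^2$. Therefore
\begin{equation}\label{eq:b}
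b/2\le\eps+O(m^2\eps^2).
\end{equation}

\paragraph{Priority rules.} Suppose the target is some $g\in\N$. Net points are more than $\frac1{2m}$ apart, so rounding the output of $\A$ to the nearest net point identifies $g$ except with probability $4m\eps$. A sample of size $m$ meets $B$ with probability at most $24m\eps$. Hence $g$ can be identified from $m$ samples, ignoring all labels in $B$, with failure probability at most $\delta=28m\eps$.

A \emph{priority rule} orders $\N$ and returns the first member consistent with the labels outside $B$. For any prior on $\N$, ordering by prior weight minimizes the average failure probability among all rules that ignore labels in $B$. By the minimax theorem, there is a random priority rule that fails with probability at most $\delta$ for each $g\in\N$. If a priority rule fails on a sample, it also fails on every subsample.

\paragraph{The transductive rule.} Split the labeled points into three batches of size $2m$, and apply an independent random priority rule to each. On $B$, predict with a fair coin. Outside $B$, take the majority vote of the three outputs. Let $U_g(S)$ be the probability, over the labeled positions and the rules, that the first two batches both fail for the target $g$. Then
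\begin{equation}\label{eq:tau}
\tau_{6m}(S)\le\tfrac12\D_S[B]+3\max_{g\in\N}U_g(S).
\end{equation}

We bound the maximum in two ways. First, the batches are disjoint, so $\EE U_g\le\delta^2$ and $\EE\max_gU_g\le2^{m+1}\delta^2$.

Second, $\EE\,U_g^{m+1}$ is the probability that all batches fail in $m+1$ independent trials on the same $S$, where each trial draws two batches and two rules. Call a trial \emph{stale} if more than $m$ of its $4m$ positions occurred in earlier trials. Given the earlier trials, this has probability at most
\[
\binom{4m}m\Big(\frac{4m^2}M\Big)^m\le\theta:=\Big(\frac{64m^2}M\Big)^m.
\]
In any other trial, each batch contains $m$ new positions, and failure on the batch implies failure on those $m$ points. Given all the positions, these subsamples are independent draws from $\D^m$. Thus $\EE\,U_g^{m+1}\le(\delta^2+\theta)^{m+1}$. Since $|\N|\le2^{m+1}$, it follows that $\EE\max_gU_g\le2(\delta^2+\theta)$.

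Combining the two bounds, and bounding a minimum by a geometric mean, we get
\[
\EE\max_gU_g\le2\delta^2+\min\{2^{m+1}\delta^2,2\theta\}\le2\delta^2+2\delta\Big(\frac{128m^2}M\Big)^{m/2}=O\Big(\frac{\eps m^2}{\sqrt M}\Big).
\]
Substituting this and \eqref{eq:b} into \eqref{eq:tau} completes the proof.\hfill\qed

\section{Beyond Binary Labels}\label{sec:labels}
Theorem~\ref{thm:erm} depends on the number of labels, while the additive bound of Lemma~\ref{lem:birthday} does not. The next three theorems show that this difference is inherent.

\begin{theorem}\label{thm:multiupper}
For every class over any label set, OIG is strictly relatively $(O(1),O(m^3))$-smart.
\end{theorem}

\begin{theorem}\label{thm:multilower}
There is a class with countable domain and label set for which the following holds. If $\sigma(m)\le m^3/64$ for some $m\ge4$, then no learner is strictly relatively $(\alpha,\sigma)$-smart for any $\alpha$.
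\end{theorem}

\begin{theorem}\label{thm:regression}
There is a class of $[0,1]$-valued functions on a countable domain for which, under the absolute loss, no learner is strictly relatively $(\alpha,\sigma)$-smart for any $\alpha$ and $\sigma$.
\end{theorem}

The exponent $3$ arises as follows. With many labels, a single label can name the target, as in the Cantor classes of \cite{DS14}. Suppose that two hypotheses agree on only $d$ points and announce their names elsewhere. A marginal can confuse them only if it puts all but about $1/m$ of its mass on those $d$ points, and the resulting error is then $O(1/m)$. A sample from such a marginal contains a repeated point with probability $\Omega(m^2/d)$. So checking for repeats is a sound certifier as long as $d$ is at most of order $m^3$. In regression the names can be tiny numbers, which shrinks the error and removes the limit on $d$.

\subsection{Formal Proof of Theorem~\ref{thm:multiupper}}
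Let $n=32m^3$ and $M=2n$. If $\eps>\frac1{100m}$, Lemma~\ref{lem:birthday} gives $\EE\,\tau_{M-1}(S)=O(\eps)$. So assume $\eps\le\frac1{100m}$. Call $S_1$ \emph{bad} if two hypotheses at distance more than $4\eps$ agree on it. If $S_1$ is not bad, then $\Delta(S)\le Z_\eps(S_2)$. By \eqref{eq:oig} and Lemma~\ref{lem:upper}, it suffices to show that $\PP[S_1\text{ is bad}]=O(\eps)$.

For $0\le k\le m$, let $U_k(S_1)$ be the expected value of $\C$ on $k$ points drawn without replacement from $S_1$ and $m-k$ fresh points from $\D$, in random order. Suppose that $h,h'$ agree on $S_1$ and have distance $s>4\eps$. By Lemma~\ref{lem:two}, $t=\frac1{2ms}<1$. The marginal $\D'=(1-t)\D_{S_1}+t\D$ has $\D'[h\dis h']=\frac1{2m}$. Hence
\[
\frac1{8m}\le\Phi(\D')\le\max_kU_k(S_1)+\frac{m^2}{2n}.
\]
The first inequality is Lemma~\ref{lem:two}, and the second compares sampling with and without replacement. So if $S_1$ is bad, some $U_k$ is at least $a=\frac1{16m}$.

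Each $U_k$ is a U-statistic of order at most $m$, with kernel in $[0,1]$ and mean $\Phi(\D)\le\eps$. It is therefore an average, over permutations of $S_1$, of means of $n/m$ independent $[0,1]$-valued variables \cite[Section 5]{Hoe63}. By convexity of the exponential, the Chernoff bound $\PP[U_k\ge a]\le(e\eps/a)^{an/m}$ applies. Since $e\eps/a=16em\eps\le\frac12$ and $an/m=2m$,
\[
\PP[S_1\text{ is bad}]\le(m+1)\cdot16em\eps\cdot2^{1-2m}\le16e\,\eps.
\]
This completes the proof.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:multilower}}
As in \cite[Theorem 4.1]{DP26a}, we use large sets with small pairwise intersections. The domain consists of a point $\star$ and, for each $d\ge1$ and each prime $q>d$, a separate \emph{block} $\FF_q^2$. For a polynomial $P$ over $\FF_q$ of degree at most $d$, let $V_P=\{(a,P(a)):a\in\FF_q\}$ be its graph in that block. Give all these polynomials, across all blocks, distinct nonzero \emph{names}. The hypothesis $h_P$ equals $0$ on $V_P$ and equals the name of $P$ everywhere else. The marginal $\D_P$ puts mass $\frac1{2d}$ on $\star$ and spreads the rest uniformly over $V_P$.

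\paragraph{The certificate.} Fix $m\ge4$, let $d=\lfloor m^3/64\rfloor$, and let $P$ belong to a block $(d,q)$. The learner $\A_P$ returns the hypothesis whose name it sees, or $h_P$ if it sees no name. The certifier outputs $1$ if the sample contains a point outside $V_P\cup\{\star\}$ or repeats a point of $V_P$. Otherwise it outputs $0$.

To check soundness, fix any marginal $\Q$. The learner makes no error on the target $h_P$. For another target $h_{P'}$, let $z=\Q[V_{P'}]$. We may assume $z>0$, and we put $\theta=\Q_{|V_{P'}}[V_P]$. Since $h_P$ and $h_{P'}$ agree exactly on $V_P\cap V_{P'}$, the expected error is $z^m(1-z\theta)$. For $1\le k\le m$ this equals
\begin{equation}\label{eq:lberr}
z^m\big(1-\theta+\theta(1-z)\big)\ \le\ z^k\Big(1-\theta+\frac\theta{m-k+1}\Big).
\end{equation}
Suppose the first $k$ sample points lie in $V_{P'}$. Then the certifier outputs $1$ unless they are distinct and all lie in $V_P\cap V_{P'}$, a set of at most $d$ points. Let $\kappa$ be the probability of a repeat among $k$ uniform draws from $d$ points. The uniform distribution minimizes the probability of a repeat, so
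\begin{equation}\label{eq:lbcert}
\Phi(\Q)\ge z^k\big(1-\theta^k(1-\kappa)\big)\ge z^k(1-\theta+\theta\kappa).
\end{equation}
Take $k=\lceil m/2\rceil$. Then $k(k-1)\ge m^2/8$, and so
\[
\kappa\ge1-e^{-k(k-1)/(2d)}\ge1-e^{-4/m}\ge\frac2m\ge\frac1{m-k+1}.
\]
Comparing \eqref{eq:lberr} with \eqref{eq:lbcert} proves soundness. Under $\D_P$ only a repeat triggers the certifier, so $\cert(\D_P,m)\le m^2/q$.

\paragraph{The lower bound.} Choose $P$ uniformly from the block, and give any learner at most $d$ samples from $\D_P$ labeled by $h_P$. With probability at least $\frac12$ it does not see $\star$. It then sees only zero labels, and $P$ is conditionally uniform among the polynomials through the sampled points. Some monic polynomial of degree $d$ vanishes at all sampled abscissae, and adding its multiples to $P$ preserves the sample. Hence the degree-$d$ coefficient of $P$ is conditionally uniform, and the learner misses the name at $\star$ with probability at least $\frac12$. So for some $P$ its error is at least $\frac1{8d}$. For large $q$ this exceeds $\alpha m^2/q$.\hfill\qed

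\subsection{Formal Proof of Theorem~\ref{thm:regression}}
Use the same construction with one block for each $d$, taking a prime $q\ge8^d$. List the polynomials of the block in order of their degree-$d$ coefficient, and give the $j$th one the name $2^{-d}(1+j/q^{d+1})$. Names in this block lie in $(2^{-d},2^{1-d}]$, so all names are distinct.

We claim that the same certifier is sound at $m=2$. Apply \eqref{eq:lbcert} with $k=2$ and $\kappa=1/d$. If $P'$ is in the block of $P$, then $|h_P-h_{P'}|\le2^{1-d}\le1/d$, so the error is at most $z^2/d\le\Phi(\Q)$. Otherwise $\theta=0$, and the error is at most $z^2\le\Phi(\Q)$. Hence $\cert(\D_P,2)\le1/q\le8^{-d}$.

Now choose $P$ uniformly from the block, and condition on at most $d$ samples that avoid $\star$. The name is equally likely to lie in each of $q$ consecutive intervals of length $2^{-d}/q$. At most $q/4+2\le q/2$ of them come within $2^{-d}/8$ of any fixed prediction. So the expected loss at $\star$ is at least $2^{-d}/16$, and every learner has error at least $2^{-d}/(64d)$ for some $P$. For any $\alpha$ and $\sigma$, this exceeds $\alpha8^{-d}$ once $d\ge\sigma(2)$ is large enough.\hfill\qed

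\section{Distribution Families}\label{sec:family}
Suppose marginals are restricted to a family $\DD$, and certifiers need only be sound on $\DD$. Then relatively smart learning can be impossible even with additive error \cite[Theorem 5.3]{DP26a}. The positive result for families in that paper assumes closure under taking empirical distributions. Our proof uses only small perturbations of $\D$, so the impossibility disappears once certifiers must allow for any fixed amount of misspecification.

\begin{corollary}\label{cor:family}
Fix a binary class, an arbitrary family $\DD$, and $\rho>0$. Let $\C:\X^m\to[0,1]$ be sound for a learner $\A$ on all marginals within total variation distance $\rho$ of a member of $\DD$. Then for every $\D\in\DD$,
\[
\eps_{\mathsf{ERM}}(\D,256m^2)\le\max\{120,\,12/\rho\}\cdot\EE_{T\sim\D^m}\,\C(T).
\]
\end{corollary}
\begin{proof}
If $\Phi(\D)\ge\rho/12$, the right side is at least $1$. Otherwise take $\eps\in(\Phi(\D),\rho/12]$. The proof of Theorem~\ref{thm:erm} invokes soundness only at $\D$ and at the planted marginals $\D'$, which satisfy $\dtv(\D,\D')\le12\eps\le\rho$. So the error of ERM is at most $120\eps$. Now let $\eps$ decrease to $\Phi(\D)$.
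\end{proof}

\appendix
\section{Missing Proofs from Section~\ref{sec:defs}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
With probability $(1-s)^m$ the sample avoids $h\dis h'$. The learner then behaves identically for the two targets, and its two errors sum to at least $s$. So $\Phi(\Q)\ge\eps_\A(\Q,m)\ge\frac s2(1-s)^m$. For $\Q=\D$ and $s>4\eps$, this gives $1-ms\le(1-s)^m\le2\eps/s<\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\N\subseteq\H$ be any finite set with pairwise distances greater than $4\eps$. For each $g\in\N$, Markov's inequality shows that $\A(T_g)$ is within $2\eps$ of $g$ with probability at least $\frac12$. For fixed $T$ and fixed internal randomness there are at most $K^m$ outputs, each within $2\eps$ of at most one member of $\N$. So $|\N|/2\le K^m$. Take a largest such set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
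Let $\mu=\Q'-\Q$ and $\phi(r)=\Phi(\Q+r\mu)$ for $r\in[0,1]$. The second derivative $\phi''(r)$ is a sum of $m(m-1)$ integrals of $\C$. Each is taken against a product of two copies of $\mu$ and $m-2$ probability distributions. Such a signed measure has total mass zero and $\ell_1$ norm at most $4t^2$. Since $0\le\C\le1$, each integral is at most $2t^2$. Taylor's theorem gives $\phi(1)\le\phi(0)+\phi'(0)+m^2t^2$. Finally, $\phi'(0)$ is a bounded linear function of $\mu$, so it has mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:birthday}]
Consider the rule that runs $\A$ on the labeled points. Drawing up to $m+1$ positions with and without replacement gives distributions within total variation distance $\binom{m+1}2/M\le m^2/M$. Hence $\tau_m(S)\le\eps_\A(\D_S,m)+m^2/M\le\Phi(\D_S)+m^2/M$. For the same reason, $\EE\,\Phi(\D_S)\le\Phi(\D)+m^2/M$.
\end{proof}

\section{Missing Proof from Section~\ref{sec:erm}}\label{app:info}

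\begin{proof}[Proof of Lemma~\ref{lem:info}]
For $G\subseteq\X$, let
\[
\Psi(G)=k\Big(\D_{\mathbf x}[G]-\frac{\D[G]}u\Big)=\sum_{j=1}^k\Big(\mathbf 1[x_j\in G]-\frac{\D[G]}u\Big).
\]
It suffices to show that $\EE\,e^{\Psi(G(T))}\le e^m$ for every fixed map $T\mapsto G(T)$. Summing over the $N$ entries of the list then gives $\EE\,e^{\Psi(G)}\le Ne^m$, and Jensen's inequality gives the lemma.

By \eqref{eq:sandwich}, the conditional law of $T$ is at most $(\D+\frac uk\sum_j\delta_{x_j})^m$. Expand this product over maps $\pi:[m]\to\{0,1,\dots,k\}$, and let $|\pi|$ count the coordinates $i$ with $\pi(i)\ne0$. Let $T^\pi$ have $i$th coordinate $x_{\pi(i)}$ if $\pi(i)\ne0$, and a fresh draw from $\D$ otherwise. Then
\[
\EE\,e^{\Psi(G(T))}\le\sum_\pi\Big(\frac uk\Big)^{|\pi|}\,\EE\,e^{\Psi(G(T^\pi))}.
\]

Fix $\pi$ and the fresh draws, and let $I$ be the set of nonzero values of $\pi$. The set $G=G(T^\pi)$ now depends only on $(x_j)_{j\in I}$. Define $\Q_j=\D$ after histories of probability zero, so that $\Q_j\le\D/p$ always. The last expectation equals
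\[
\sum_{x_1,\dots,x_k}\ \prod_{j=1}^k\Q_j[x_j]\,\exp\Big(\mathbf 1[x_j\in G]-\frac{\D[G]}u\Big).
\]
For $j\in I$, bound the $j$th factor by $(e/p)\D[x_j]$. Next fix $(x_j)_{j\in I}$, which fixes $G$, and sum over the other coordinates in decreasing order of $j$. Whatever the earlier coordinates are, each such sum is at most
\[
\Big(1+(e-1)\frac{\D[G]}p\Big)e^{-\D[G]/u}\le1,
\]
because $p=2u$. Summing last over $(x_j)_{j\in I}$ bounds the expectation by $(e/p)^{|I|}\le(e/p)^{|\pi|}$. Therefore
\[
\EE\,e^{\Psi(G(T))}\le\sum_\pi\Big(\frac{eu}{pk}\Big)^{|\pi|}=\Big(1+\frac e2\Big)^m\le e^m.\qedhere
\]
\end{proof}

\end{document}
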